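# Jointly Private Online Resource Allocation: Constant Regret and the Exact Price of Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the allocation of limited resources to $T$ sequential requests whose types are private. Types are drawn independently from an unknown distribution with finite support, and capacities are proportional to $T$. We give an $\varepsilon$-jointly differentially private policy that respects the capacities with probability $1-\beta$ on every input. Its expected regret against the hindsight optimum is $O(\varepsilon^{-1}\log(2/\beta))$ for $\varepsilon\le1$, uniformly in $T$ and without a nondegeneracy assumption. A variant is always feasible and $(\varepsilon,\delta)$-jointly private, with $\delta$ in place of $\beta$. We then determine the optimal leading constant when the resource prices are unique and a period may have no request. The optimal regret is $(\Gamma_\varepsilon+o(1))\log(1/(\beta+\delta))$ whenever the logarithm tends to infinity and is $o(T)$, where $\Gamma_\varepsilon$ is the value of an explicit finite-dimensional program. The lower bound also holds for offline mechanisms that know the distribution.

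## 1 Introduction

We consider a platform that allocates several resources over a finite horizon. Requests arrive one at a time. The type of a request determines a menu of actions, each with a reward and a resource consumption, and the platform must choose an action before the next arrival. Its regret is the reward it loses relative to the best allocation in hindsight. Network revenue management, online matching, and order fulfillment all have this form.

With finitely many types, the regret can be bounded independently of the horizon. Jasin and Kumar (2012) proved this for a nondegenerate fluid linear program (LP). Arlotto and Gurvich (2019), Bumpensanti and Wang (2020), and Vera and Banerjee (2021) removed nondegeneracy in increasingly general models. Li, Wang, and Zhang (2024) allowed an unknown distribution with few LP solves, and Li and Zhang (2026) replaced the LP solves by gradient steps. All of these policies react to the exact remaining capacity, so the action given to one customer can disclose the requests of others.

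The standard protection is joint differential privacy (Kearns et al., 2014). It requires that the actions of all other customers together reveal little about any one request. Hsu et al. (2014, 2016) developed jointly private algorithms for offline matching and convex programs. Huang and Zhu (2018, 2019) determined the supply needed for offline private packing up to logarithmic factors. The first of these two papers also gives an online algorithm that needs a larger supply. Yang et al. (2026) study online allocation under joint privacy and show that ordinary differential privacy rules out sublinear regret. These works allow more general requests than we do. To our knowledge, none gives an online regret bound independent of the horizon or identifies the optimal loss on a given instance.

This leaves open whether constant regret is compatible with privacy. One obstacle is that a private running counter must have an error that grows with the horizon (Dwork et al., 2010). A second question is how much reward privacy costs on a given instance, and whether that cost is larger online than offline.

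### 1.1 Main results

Let $(\varepsilon,\delta)$ be the privacy parameters, and let $\beta$ be the permitted probability of exceeding a capacity. We prove the following.

- **Constant regret.** On every instance, a policy that does not know the distribution has regret $O(\varepsilon^{-1}\log(2/(\beta+\delta)))$ for $\varepsilon\le 1$, uniformly in $T$.
- **The exact price of privacy.** Under two mild assumptions, the optimal regret is $(\Gamma_\varepsilon+o(1))\log(1/(\beta+\delta))$ for every fixed $\varepsilon>0$. Seeing all requests in advance and knowing their distribution does not improve $\Gamma_\varepsilon$.
- **Pure privacy with exact feasibility.** Under the same assumptions, if $\Gamma_\varepsilon>0$ and $\beta=\delta=0$, the regret is linear in $T$.

The constant $\Gamma_\varepsilon$ is the value of the cheapest reserve of unused capacity that can hide one request. It depends on how an optimal allocation randomizes among actions, because a customer's own action is hidden from the others.

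The regret analysis uses the compensated coupling of Vera and Banerjee (2021) and the thresholding of Bumpensanti and Wang (2020). From Li and Zhang (2026) we take the technique of following the moving set of optimal solutions with an inexact plan, using LP sensitivity on the time scale $\min\{t,T-t\}$. Posting a private rule that each customer applies to their own type is the billboard method of Hsu et al. (2014). Our stopping rule is related to the sparse vector technique (see Dwork and Roth, 2014) and to amplification by subsampling (Kasiviswanathan et al., 2011). The new elements are a stopping rule whose privacy loss is governed by the Laplace transform of one customer's consumption, and a lower bound governed by the same transform.

Section 2 sets up the model, and Section 3 states the policy and the theorems. Section 4 collects facts about the LP. Sections 5, 6, and 7 prove privacy, the regret bounds, and the lower bound. Section 8 concludes.

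## 2 Model and problem formulation

### 2.1 Allocation model

There are $d$ resources with capacities $B=Tb$, where $b\in(0,1]^d$. The request in period $t\in[T]$ has type $J_t\in[m]$. Type $j$ has a finite menu $\mathcal A_j$. Action $a\in\mathcal A_j$ earns $r_{ja}\in[0,1]$ and consumes $w_{ja}\in[0,1]^d$. Each menu contains rejection, which earns and consumes nothing. Let $K=\sum_j|\mathcal A_j|$, and let $W$ be the $d\times K$ matrix with columns $w_{ja}$.

A *mechanism* is a randomized map from type sequences to actions $U_t\in\mathcal A_{J_t}$. A *policy* is a mechanism that chooses $U_t$ without seeing later types. For $A\in\mathbb R_+^d$ and $N\in\mathbb R_+^m$, define
$$
\Phi(A,N)=\max\Big\{r^\top z:\ z\ge0,\ Wz\le A,\ \sum_a z_{ja}=N_j\text{ for all }j\Big\},
$$
and let $\mathcal O(A,N)$ be the set of maximizers. Both are positively homogeneous in $(A,N)$. By duality,
$$
\Phi(A,N)=\min_{\lambda\ge0}\Big\{\lambda^\top A+\sum_jN_j\max_a\big(r_{ja}-\lambda^\top w_{ja}\big)\Big\}. \tag{2.1}
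$$

Regret is evaluated for independent types with $\mathbb P(J_t=j)=p_j>0$. With $N$ the vector of realized type counts,
$$
\operatorname{Reg}_T=\mathbb E\Big[\Big(\Phi(B,N)-\sum_{t=1}^T r_{J_tU_t}\Big)_+\Big].
$$
The benchmark exceeds the integer hindsight optimum by at most $K$. The positive part prevents a mechanism from offsetting losses by occasionally exceeding the capacities.

An *instance* consists of the menus, $r$, $W$, $b$, and $p$. The symbols $C$ and $c$ denote positive constants that depend only on the instance and may change between occurrences. Unmarked norms are maximum norms. We write $b_{\min}=\min_i b_i$ and $p_{\min}=\min_jp_j$.

### 2.2 Privacy and feasibility

Let $U_{-t}$ denote the actions in all periods other than $t$. A mechanism is *$(\varepsilon,\delta)$-jointly private* if
$$
\mathbb P\big(U_{-t}(J)\in E\big)\le e^\varepsilon\,\mathbb P\big(U_{-t}(J')\in E\big)+\delta
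$$
for every $t$, all sequences $J,J'$ that differ only in period $t$, and every set $E$. It is *admissible* for $(\varepsilon,\delta,\beta)$ if, in addition, $\sum_tw_{J_tU_t}\le B$ with probability at least $1-\beta$ on every sequence. Neither requirement involves $p$. For $0<\beta+\delta\le1$, put
$$
L=\log\frac{2(1+e^\varepsilon)}{\beta+\delta}>1 .
$$

### 2.3 Reserves and the constant $\Gamma_\varepsilon$

A *rule* $q$ assigns a distribution $(q_{ja})_a$ on $\mathcal A_j$ to each type $j$. A vector $x\ge0$ with positive sums $\sum_ax_{ja}$ induces the rule $q(x)_{ja}=x_{ja}/\sum_{a'}x_{ja'}$. We say that $u\in(0,\infty)^d$ *$\gamma$-covers* $q$ if
$$
\sum_aq_{ja}e^{-\theta^\top w_{ja}}\ge e^{-\gamma}\qquad\text{for all }j\text{ and all }\theta\ge0\text{ with }\theta^\top u\le1. \tag{2.2}
$$
The condition becomes weaker as $\gamma$ increases. The policy will hold back the reserve $Lu$ for a vector $u$ that covers its rules.

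**Lemma 2.1.**

1. The vector $\mathbf 1/\gamma$ $\gamma$-covers every rule.
2. Suppose that $u$ $\gamma$-covers $q$, that $\gamma<\gamma'\le\varepsilon$, and that $\|q-q'\|\le e^{-\varepsilon}(\gamma'-\gamma)/K$. Then $u$ $\gamma'$-covers $q'$.
3. Let $I\subseteq[d]$ and $v\in(0,\infty)^I$. Suppose that the inequality in (2.2) holds with $\gamma=\varepsilon$ for all $j$ and all $\theta\ge0$ supported on $I$ with $\theta_I^\top v\le1$. For every $\eta>0$, there are $\gamma<\varepsilon$ and a vector $u$ with $u_I=(1+\eta)v$ that $\gamma$-covers $q$.

The constant regret bound needs no further assumptions. For the exact constant we use two.

**Assumption 1.** The minimizer $\lambda$ of (2.1) at $(b,p)$ is unique.

**Assumption 2.** Some type, called the idle type, has rejection as its only action.

Since $\Phi(\cdot,p)$ is piecewise linear, Assumption 1 holds for all $b$ outside finitely many hyperplanes. It allows multiple optimal allocations. The idle type represents a period without a request, and it is used only in the lower bound. Under Assumption 1, define
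$$
\Gamma_\varepsilon=\inf\big\{\lambda^\top u:\ x\in\mathcal O(b,p),\ u\ \varepsilon\text{-covers }q(x)\big\}. \tag{2.3}
$$

**Proposition 2.2.** Let $\bar w_i(x)=\max_j\sum_aq(x)_{ja}w_{ja,i}$ and $G=\min_{x\in\mathcal O(b,p)}\lambda^\top\bar w(x)$. Then $G\ge\lambda^\top b$ and
$$
G/\varepsilon-\|\lambda\|_1\le\Gamma_\varepsilon\le G/\varepsilon .
$$
If $d=1$, all consumptions are $0$ or $1$, and $\bar a=\min_{x\in\mathcal O(b,p)}\bar w(x)$, then
$$
\Gamma_\varepsilon=\begin{cases}0,&\bar a\le1-e^{-\varepsilon},\\[2pt] \lambda\Big/\log\dfrac{\bar a}{\bar a-1+e^{-\varepsilon}},&\text{otherwise.}\end{cases}
$$

Both results are proved in the appendix. With one resource and unit requests, $\Gamma_\varepsilon=\lambda/\varepsilon$ if some type is always accepted.

With several resources, the reserves cannot be computed separately. Suppose that a rule sends a unit request to one of two resources with equal probability. For $\varepsilon\ge\log2$, the coordinate directions in (2.2) impose no restriction, but the direction $(1,1)$ requires $u_1+u_2\ge1/\varepsilon$.

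## 3 Algorithm and main results

The policy reviews noisy statistics at a sequence of times and uses a fixed rule between reviews. Reviews are far apart and very noisy in the middle of the horizon, which makes their total privacy cost summable. A separate stopping rule enforces feasibility.

### 3.1 The policy

Fix $0<\alpha\le\min\{1/16,1/(2\varepsilon)\}$ and set
$$
\sigma=\Big\lceil\alpha^{-4}+\frac{d+1}{\alpha\varepsilon}\Big\rceil,\qquad k_{\min}=\lceil\alpha^{-3}\rceil,\qquad\kappa=\frac{\alpha^3}{\varepsilon},\qquad \mathcal U=\Big[\frac\alpha\varepsilon,\frac1{\alpha\varepsilon}\Big]^d .
$$
The policy rejects every request unless
$$
b_{\min}T\ge64\sigma k_{\min}^4+4L/(\alpha\varepsilon). \tag{3.1}
$$

*Reviews.* Reviews take place after periods $\sigma k^4$ and $T-\sigma k^4$, for all integers $k\ge k_{\min}$ with $2\sigma k^4<T$. List these times as $t_1<\dots<t_{\bar n}$, and let $k_n$ be the value of $k$ for review $n$. Put $s_n=T-t_n$ and $\ell_n=t_{n+1}-t_n$. Each value of $k$ occurs twice, consecutive values differ by at most one, and
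$$
\min\{t_n,s_n\}=\sigma k_n^4,\qquad \ell_n\le30\sigma k_n^3. \tag{3.2}
$$
Let $n^*$ be the last review with $t_n\le b_{\min}T/2$. By (3.1), $2\le n^*<\bar n$.

Let $Y_n$ and $H_n$ be the total consumption and the type counts in the first $t_n$ periods. The policy obtains $\widetilde Y_n$ and $\widetilde H_n$ by adding fresh independent Laplace noise of scale $\rho_n=\sigma k_n^{3/2}$ to every coordinate. It estimates $p_j$ by $\hat p_{n,j}=\max\{\widetilde H_{n,j},1\}/t_n$.

*Reserve.* At the first review, the policy chooses a starting plan $x_0$ and a vector $u^\circ\in\mathcal U$ in one of two modes.

- In the *basic mode*, $x_0=0$ and $u^\circ=(2/\varepsilon)\mathbf 1$.
- In the *tuned mode*, it computes a minimizer $\hat\lambda$ of (2.1) at $(b,\hat p_1)$. It then chooses $(x_0,u^\circ)$ to minimize $\hat\lambda^\top u$ over all $x\in\mathcal O(b,\hat p_1)$ and $u\in\mathcal U$ such that $u$ $(1-8\alpha)\varepsilon$-covers $q(x)$. This set is compact, and it is nonempty by Lemma 2.1(1).

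Just before review $n^*$, the policy sets $u^*=u^\circ$ if $u^\circ$ $(1-7\alpha)\varepsilon$-covers every rule used so far. Otherwise it sets $u^*=(2/\varepsilon)\mathbf 1$. Write $u_n=u^\circ$ for $n<n^*$ and $u_n=u^*$ for $n\ge n^*$. The usable capacity and its per-period estimate are
$$
A_n=B-Lu_n-Y_n,\qquad \hat b_n=[B-Lu_n-\widetilde Y_n]_+/s_n .
$$
By (3.1),
$$
B-Lu-Y_n\ge(b_{\min}T/4)\mathbf 1\qquad\text{for all }u\in\mathcal U\text{ and }n\le n^*. \tag{3.3}
$$

*Plan and rule.* The plan $x_n$ is a point of $\mathcal O(\hat b_n,\hat p_n)$ nearest to $x_{n-1}$. The rule $q_n$ is obtained from $q(x_n)$ by moving every probability smaller than $1/(K\sqrt{k_n})$ to a most likely action of the same type. Thus $\|q_n-q(x_n)\|\le k_n^{-1/2}$. All ties are broken lexicographically.

*Stopping.* The policy draws one secret exponential variable $Z$ with mean one. For $n\ge n^*$, define
$$
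X_n=\sum_{i=1}^d\exp\Big(\frac{\kappa(\ell_n-A_{n,i})}{u_i^*}\Big),\qquad Q_n=\frac1\kappa\log\Big(1+\sum_{l=n^*}^nX_l\Big),\qquad\mu_n=\ell_n+\rho_n\log\frac{2d}{\alpha^2},
$$
with $Q_{n^*-1}=0$. At such a review, the policy stops if any of three tests fires:

- **(a)** some coordinate of $B-Lu^*-\widetilde Y_n$ is at most $\mu_n$;
- **(b)** $u^*$ does not $(1-6\alpha)\varepsilon$-cover $q_n$;
- **(c)** $Q_n>Z$.

> **Algorithm 1: Private re-solving with a reserve**
>
> 1. Reject the first $t_1$ requests and draw $Z$.
> 2. For $n=1,\dots,\bar n-1$:
>    - Compute $\widetilde Y_n$, $\widetilde H_n$, $u_n$, the plan $x_n$, and the rule $q_n$.
>    - If $n\ge n^*$ and one of (a)–(c) fires, go to step 3.
>    - For $t_n<t\le t_{n+1}$, draw $U_t$ independently from the distribution that $q_n$ assigns to $J_t$.
> 3. Reject all remaining requests.

Let $\tau\in\{n^*,\dots,\bar n\}$ be the review at which step 3 begins. When $\delta>\beta$, we use the *truncated* version of the policy, which rejects all requests from the first one whose selected action does not fit.

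### 3.2 Main results

**Theorem 3.1.** For every instance there is a constant $C$ such that, for all $\varepsilon\in(0,1]$ and $0<\beta+\delta\le1$, the basic mode with $\alpha=1/16$ is admissible and satisfies
$$
\operatorname{Reg}_T\le CL/\varepsilon,\qquad T\ge1 .
$$

**Theorem 3.2.** Suppose that Assumption 1 holds, and fix $\varepsilon>0$. Consider any sequence of triples $(T,\beta,\delta)$ along which $L\to\infty$ and $L/T\to0$.

1. The tuned mode with $\alpha=\min\{L,T/L\}^{-1/20}$ is admissible for all large $T$, and $\operatorname{Reg}_T\le(\Gamma_\varepsilon+o(1))L$.
2. If Assumption 2 also holds, every sequence of admissible mechanisms has $\operatorname{Reg}_T\ge(\Gamma_\varepsilon-o(1))L$. This includes offline mechanisms that know $p$.

Neither mode uses $p$. The basic mode solves $O(T^{1/4})$ linear programs. The tuned mode also solves one finite-dimensional problem that need not be convex, and we make no claim about its running time.

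**Corollary 3.3.** Suppose that Assumptions 1 and 2 hold and that the capacities may never be exceeded. For $\delta=T^{-a}$ with $a>0$, the optimal regret is $(a\Gamma_\varepsilon+o(1))\log T$. For $\delta=0$ and $\Gamma_\varepsilon>0$, it is $\Omega(T)$.

*Proof.* The first claim is a case of Theorem 3.2. For the second, suppose that $\operatorname{Reg}_T/T\to0$ along a sequence of mechanisms with $\beta=\delta=0$. These mechanisms are also admissible for the value of $\delta$ that gives $L=\sqrt{T(1+\operatorname{Reg}_T)}$. Then $L\to\infty$, $L/T\to0$, and $\operatorname{Reg}_T/L\to0$, contradicting Theorem 3.2(2). ∎

### 3.3 Overview of the analysis

The upper bounds have three steps. First, a review with $k_n=k$ costs $O(k^{-3/2}/\sigma)$ in privacy and, with high probability, yields a plan with error $O(k^{-3/2})$. Every action used by the rule has planned frequency of order at least $k^{-1/2}$. Some hindsight-optimal solution therefore contains all the actions taken before the next review, and the noise causes no loss.

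Second, the successive changes of the plan are summable. The reserve chosen at the start therefore continues to cover the rules.

Third, test (c) uses the exact consumption, but its decisions are masked by the noisy test (a). Its remaining effect is to multiply the likelihood of an outcome by roughly $e^{-\theta^\top w}$, where $w$ is one customer's consumption and $\theta^\top u^*\le1$. Averaging over that customer's action gives (2.2).

For the lower bound, we turn idle periods into requests one at a time. If the inequality in (2.2) fails at $\theta$, an exponential moment of the consumption grows geometrically along this chain. Feasibility bounds the moment at the end of the chain, so it must be very small at the start.

## 4 Properties of the allocation LP

We use the following theorem on changes of the right-hand side. It does not require nondegeneracy.

**Lemma 4.1** (Mangasarian and Shiau, 1987, Theorem 2.4). For all nonnegative $(A,N)$ and $(A',N')$ and every $z\in\mathcal O(A,N)$, there is $z'\in\mathcal O(A',N')$ with
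$$
\|z-z'\|\le C\big(\|A-A'\|+\|N-N'\|\big).
$$
In particular, $\Phi$ is Lipschitz.

**Lemma 4.2.** Let $z\in\mathcal O(A,N)$ and $0\le y\le z$, and put $N'_j=N_j-\sum_ay_{ja}$. Then $z-y\in\mathcal O(A-Wy,N')$ and $\Phi(A,N)=r^\top y+\Phi(A-Wy,N')$.

*Proof.* The vector $z-y$ is feasible for the smaller problem. Adding $y$ to a better solution of that problem would improve on $z$. ∎

**Lemma 4.3.** Under Assumption 1, $\lambda$ is the unique minimizer of (2.1) throughout a neighborhood of $(b,p)$.

*Proof.* The dual LP has a pointed feasible region that does not depend on $(A,N)$. Hence the minimum is always attained in a fixed finite set of price vectors. Every member other than $\lambda$ is strictly worse at $(b,p)$ and remains so nearby. In this neighborhood, $\Phi$ is affine in $A$ with gradient $\lambda$. Every minimizer is a supergradient and therefore equals $\lambda$. ∎

## 5 Privacy analysis

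In this section the type sequence is arbitrary. We assume (3.1), since rejecting every request is admissible. We first compare the noisy tests with test (c).

**Lemma 5.1.** Consider a review $n^*\le n<\bar n$ and any history before it. Let $h$ be the probability, over the fresh noise, that (a) or (b) fires. Then
$$
(1-h)\min\{1,X_n\}\le\alpha^2h .
$$

*Proof.* Let $S=\min_iA_{n,i}$, and let $\xi$ be Laplace with scale $\rho_n$. Test (a) gives $h\ge\mathbb P(\xi\ge S-\mu_n)$. Checking the cases $S\ge\mu_n$ and $S<\mu_n$ in the Laplace distribution function yields
$$
1-h\le2he^{(S-\mu_n)/\rho_n}.
$$
Next, $\kappa/u_i^*\ge\alpha^4\ge1/\sigma\ge1/\rho_n$. Hence $\min\{1,X_n\}\le de^{(\ell_n-S)/\rho_n}$ when $S\ge\ell_n$. The same bound is trivial when $S<\ell_n$. Multiplying the two bounds gives $2dhe^{(\ell_n-\mu_n)/\rho_n}=\alpha^2h$. ∎

**Proposition 5.2.** In either mode, Algorithm 1 is $(\varepsilon,0)$-jointly private and exceeds a capacity with probability at most $e^{-L}$. With truncation when $\delta>\beta$, it is admissible for $(\varepsilon,\delta,\beta)$.

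*Proof.* *Step 1: Feasibility.* No capacity is exceeded by period $t_{n^*}$. Suppose that resource $i$ is first exceeded between reviews $n\ge n^*$ and $n+1$. Then $Y_{n,i}+\ell_n>B_i$, so $\ell_n-A_{n,i}>Lu_i^*$ and $Q_n>L$. Since (c) did not fire, $Z>L$. This event has probability $e^{-L}$.

*Step 2: The likelihood.* Fix a period $t$ and all types except $J_t$. We prove privacy for the larger record
$$
V=\big(\tau,\ (\widetilde Y_n,\widetilde H_n)_{n<\tau},\ U_{-t}\big).
$$
It omits the noise at review $\tau$ and the reason for stopping. It determines $u^*$ and the rule $q$ in force in period $t$, which may be the rule that always rejects. By the choice of $u^*$ and test (b), $u^*$ $(1-6\alpha)\varepsilon$-covers $q$.

Fix a value of $V$. When $J_t=j$, the joint density of $V$ and $U_t=a$ is $q_{ja}\mathcal L(j,a)$ times a factor that does not depend on $(j,a)$, where
$$
\mathcal L(j,a)=\Big(\prod_{n<\tau}f_n\Big)\,e^{-Q_{\tau-1}}\,\big[h+(1-h)g\big],\qquad g=1-e^{-(Q_\tau-Q_{\tau-1})}.
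$$
Here $f_n$ is the Laplace density of the noise implied at review $n$, and $h$ is the probability in Lemma 5.1 at review $\tau$. If $\tau=\bar n$, the bracket is replaced by one. The last two factors are the probability that (c) does not fire before $\tau$ and that some test fires at $\tau$.

A superscript $0$ denotes the same quantity computed after deleting the contribution of request $t$ from every $Y_n$ and $H_n$, with $V$ held fixed. These reference quantities do not depend on $(j,a)$.

*Step 3: Comparison with the reference.* Write $w=w_{ja}$. The deletion changes $(Y_n,H_n)$ by at most $d+1$ in the $\ell_1$ norm. As in the Laplace mechanism (Dwork et al., 2006), it changes $f_n$ by a factor within $e^{\pm(d+1)/\rho_n}$. It changes each of $h$ and $1-h$ by a factor within $e^{\pm(d+1)/\rho_\tau}$. Moreover,
$$
\sum_n\frac{d+1}{\rho_n}\le\frac{2(d+1)}\sigma\sum_{k\ge k_{\min}}k^{-3/2}\le\alpha\varepsilon. \tag{5.1}
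$$

To compare $Q_{\tau-1}$ with $Q^0_{\tau-1}$, define
$$
\pi_i=e^{-\kappa Q^0_{\tau-1}}\sum_{n^*\le n<\tau,\ t_n\ge t}\exp\Big(\frac{\kappa(\ell_n-A^0_{n,i})}{u_i^*}\Big),\qquad\theta_i=\frac{\pi_i}{u_i^*}.
$$
Then $\theta^\top u^*=\sum_i\pi_i\le1$, and $\theta$ does not depend on $(j,a)$. Let $\zeta$ equal $w_i/u_i^*$ with probability $\pi_i$ and zero with the remaining probability. We have $Q_{\tau-1}-Q^0_{\tau-1}=\kappa^{-1}\log\mathbb Ee^{\kappa\zeta}$ and $0\le\zeta\le\varepsilon/\alpha$. Hoeffding's lemma gives
$$
0\le Q_{\tau-1}-Q^0_{\tau-1}\le\theta^\top w+\frac{\kappa\varepsilon^2}{8\alpha^2}\le\theta^\top w+\alpha\varepsilon. \tag{5.2}
$$

It remains to compare $g$ with $g^0$ when $\tau<\bar n$. Put $v=\log X_\tau-\kappa Q_{\tau-1}$, so that $Q_\tau-Q_{\tau-1}=\kappa^{-1}\log(1+e^v)$. Request $t$ increases each of $\log X_\tau$ and $\kappa Q_{\tau-1}$ by an amount in $[0,\kappa\varepsilon/\alpha]$. Thus $|v-v^0|\le\kappa\varepsilon/\alpha$, and both $e^v$ and $e^{v^0}$ are at most $X_\tau$. The derivative of $\log(1+e^v)$ is at most $\min\{1,e^v\}$, so
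$$
|g-g^0|\le(\varepsilon/\alpha)\min\{1,X_\tau\}.
$$
Lemma 5.1 now gives $(1-h)|g-g^0|\le\alpha\varepsilon h$. Since $\alpha\varepsilon\le1/2$,
$$
e^{-2\alpha\varepsilon}\le\frac{h+(1-h)g}{h+(1-h)g^0}\le e^{\alpha\varepsilon}. \tag{5.3}
$$

*Step 4: Averaging over the hidden action.* By (5.1)–(5.3),
$$
e^{-4\alpha\varepsilon}e^{-\theta^\top w_{ja}}\mathcal L^0\le\mathcal L(j,a)\le e^{2\alpha\varepsilon}\mathcal L^0 .
$$
The covering property therefore gives, for every type $j$,
$$
e^{-(1-2\alpha)\varepsilon}\mathcal L^0\le\sum_aq_{ja}\mathcal L(j,a)\le e^{2\alpha\varepsilon}\mathcal L^0 .
$$
The densities of $V$ under any two values of $J_t$ are thus within a factor $e^\varepsilon$.

If $\beta\ge\delta$, then $e^{-L}\le\beta$ and the policy is admissible. Otherwise, the truncated version is always feasible and agrees with Algorithm 1 with probability at least $1-e^{-L}$ on every input. It is therefore $(\varepsilon,(1+e^\varepsilon)e^{-L})$-jointly private, and $(1+e^\varepsilon)e^{-L}=(\beta+\delta)/2\le\delta$. ∎

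## 6 Regret analysis

We now take the types to be independent with distribution $p$, and we assume (3.1). The constants $C$ and $c$ do not depend on $\alpha$, $\varepsilon$, $L$, or $T$.

### 6.1 Loss between two reviews

Let $F_n$ be the type counts after period $t_n$. Let $y_n$ count the type–action pairs between reviews $n$ and $n+1$. We draw the noise for all reviews in advance. For $n<\bar n$ and $k=k_n$, let $\mathcal G_n$ be the event that

- every noise coordinate at review $n$ has absolute value at most $\sigma k^2$;
- $\|H_n/t_n-p\|\le k^{-3/2}$ and $\|F_n/s_n-p\|\le k^{-3/2}$;
- if $n<\tau$, then $|y_{n,ja}-\ell_np_jq_{n,ja}|\le\sigma k^2$ for all $(j,a)$.

By the Laplace tail, Hoeffding's inequality, and (3.2), the three conditions fail with probabilities at most $(d+m)e^{-\sqrt k}$, $4me^{-2k}$, and $2Ke^{-k/15}$. For the third bound we condition on the history at review $n$. On $\mathcal G_n$, if $n\le\tau$ and $A_n\ge0$, then
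$$
\|s_n\hat b_n-A_n\|\le\sigma k^2,\qquad\|\hat p_n-p\|\le3k^{-3/2}. \tag{6.1}
$$

Define the increasing function $\chi(s)=\sigma^{1/8}s^{7/8}$. Since $s_n\ge\sigma k_n^4$,
$$
s_nk_n^{-1/2}\ge\chi(s_n)\ge\sigma k_n^{7/2}. \tag{6.2}
$$

**Lemma 6.1.** There are constants $k_{\rm reg}$ and $c_1>0$, depending only on the instance, with the following property. Suppose that $n<\tau$, $A_n\ge0$, $k_n\ge k_{\rm reg}$, and $\mathcal G_n$ occurs. Then $Wy_n\le A_n$ and
$$
\Phi(A_n,F_n)=r^\top y_n+\Phi(A_n-Wy_n,F_{n+1}).
$$
Moreover, $(A_n-Wy_n)_i\ge c_1\chi(s_n)$ for every resource $i$ with $(Wy_n)_i>0$.

*Proof.* Write $k=k_n$. By (6.1) and Lemma 4.1, some $z\in\mathcal O(A_n,F_n)$ satisfies $\|z/s_n-x_n\|\le Ck^{-3/2}$. Take $k_{\rm reg}$ large enough that (6.1) implies $\hat p_{n,j}\ge p_{\min}/2$. Every pair with $q_{n,ja}>0$ then has $x_{n,ja}\ge p_{\min}/(2K\sqrt k)$. After increasing $k_{\rm reg}$, (3.2) and (6.2) give
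$$
z_{ja}\ge cs_nk^{-1/2}\ge2\ell_n
$$
for these pairs. All other pairs have $y_{n,ja}=0$. Thus $y_n\le z/2$, and Lemma 4.2 gives the equality.

If resource $i$ is consumed, some pair with $q_{n,ja}>0$ has $w_{ja,i}>0$. Then
$$
(A_n-Wy_n)_i\ge\big(W(z-y_n)\big)_i\ge w_{ja,i}z_{ja}/2\ge c_1\chi(s_n).\qquad∎
$$

We may assume $c_1\le b_{\min}/4$. Since $\alpha^{-2}\le k_n$, we have $\mu_n\le C\sigma k_n^3$. We may therefore increase $k_{\rm reg}$ so that
$$
c_1\chi(s_n)>\mu_n+\sigma k_n^3\qquad\text{whenever }k_n\ge k_{\rm reg}. \tag{6.3}
$$
Call review $n<\bar n$ *regular* if $\mathcal G_n$ occurs and $k_n\ge k_{\rm reg}$. Absorbing the small values of $k_n$ into the constant gives
$$
\mathbb P(n\text{ is not regular})\le Ce^{-\sqrt{k_n}}. \tag{6.4}
$$

### 6.2 Movement of the plan

**Lemma 6.2.** Suppose that reviews $n_1,\dots,n_2\le\tau$ are regular, have $A_n\ge0$, and use the same vector $u_n$. Then $\|q_n-q(x_{n_1})\|\le C\alpha^{3/2}$ for $n_1\le n\le n_2$.

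*Proof.* Let $n_1\le n<n_2$ and $k=k_n$. Lemma 4.2, applied with $z=s_nx_n$ and $y=\ell_nx_n$, shows that
$$
x_n\in\mathcal O(b',\hat p_n),\qquad b'=(s_n\hat b_n-\ell_nWx_n)/s_{n+1}.
$$
The definitions of $\mathcal G_n$ and $q_n$ give
$$
\|y_n-\ell_nx_n\|\le\sigma k^2+C\ell_nk^{-1/2}\le C\sigma k^{5/2}.
$$
Since $A_{n+1}=A_n-Wy_n$, (6.1) at both reviews yields $s_{n+1}\|\hat b_{n+1}-b'\|\le C\sigma k^{5/2}$. As $s_{n+1}\ge\sigma k^4/16$, we obtain
$$
\|\hat b_{n+1}-b'\|+\|\hat p_{n+1}-\hat p_n\|\le Ck^{-3/2}.
$$
Lemma 4.1 and the nearest-point choice imply $\|x_{n+1}-x_n\|\le Ck^{-3/2}$. These bounds sum to at most $Ck_{\min}^{-1/2}\le C\alpha^{3/2}$. The map $q(\cdot)$ is Lipschitz where all type totals are at least $p_{\min}/2$, and thresholding adds at most $k_{\min}^{-1/2}$. ∎

### 6.3 Early stopping and the total loss

Let $\Delta=\Phi(B,N)-\Phi(B-Lu^\circ,N)$ be the hindsight value of the initial reserve.

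**Proposition 6.3.** In the basic mode, and in the tuned mode when $\alpha$ is below a threshold depending only on the instance and $\varepsilon$,
$$
\operatorname{Reg}_T\le\mathbb E\Delta+\frac{CL}{\alpha\varepsilon}\,\mathbb P(u^*\ne u^\circ)+C\sigma k_{\min}^4 .
$$
The same bound holds for the truncated version.

*Proof.* Let $n'$ be the first review $n\ge n^*-1$ that is not regular, with $n'=\bar n$ if there is none. Put $\omega=\min\{\tau,\max\{n',n^*\}\}$.

*Step 1: Capacity remains available.* We claim that
$$
A_n\ge c_1\chi(s_n)\mathbf 1,\qquad n^*\le n\le\omega. \tag{6.5}
$$
At $n^*$, this follows from (3.3) and $\chi(s_n)\le T$. Every review $n^*\le n<\omega$ is regular and precedes $\tau$. Lemma 6.1 therefore carries the bound to $n+1$ for each resource that is consumed. The other coordinates are unchanged while $\chi(s_n)$ decreases.

*Step 2: Few periods remain after review $\omega$.* By (3.2), $t_{n+1}\le31t_n$. Hence $t_n\ge cT$ for $n\ge n^*-1$, and so $s_n\le C\sigma k_n^4$ for these reviews. By (6.4),
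$$
\mathbb Es_{n'}\le\sigma k_{\min}^4+C\sigma\sum_kk^4e^{-\sqrt k}\le C\sigma k_{\min}^4 .
$$
We have $s_\omega\le s_{n'}$ unless $\tau<n'$. Suppose that $\tau<n'$. Then $\omega=\tau$, and reviews $n^*-1,\dots,\tau$ are regular. Test (a) does not fire at $\tau$, by (6.3), (6.5), and the bound on the noise.

Test (b) does not fire either. If $u^*=(2/\varepsilon)\mathbf 1$, this follows from Lemma 2.1(1). Otherwise the mode is tuned, $u^*=u^\circ$, and $u^*$ $(1-7\alpha)\varepsilon$-covers $q_{n^*-1}$. Lemma 6.2 gives $\|q_\tau-q_{n^*-1}\|\le C\alpha^{3/2}$. For small $\alpha$, Lemma 2.1(2) shows that $u^*$ $(1-6\alpha)\varepsilon$-covers $q_\tau$.

Thus (c) fires at a review $n$ with $A_n\ge(\ell_n+\sigma k_n^3)\mathbf 1$. At such a review, the inequalities $\kappa/u_i^*\ge1/\sigma$ and $1/\kappa\le\alpha^{-4}\le k_n^2$ give
$$
Q_n-Q_{n-1}\le X_n/\kappa\le dk_n^2e^{-k_n^3}.
$$
Condition on the arrivals and all randomness except $Z$. This determines the run with (c) disabled. The actual run agrees with it until (c) fires, and firing at review $n$ requires $Q_{n-1}\le Z<Q_n$. That event has conditional probability at most $Q_n-Q_{n-1}$. Therefore
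$$
\mathbb E\big[s_\tau\mathbf 1\{\tau<n'\}\big]\le C\sigma\sum_kk^6e^{-k^3}\le C\sigma,
$$
and $\mathbb Es_\omega\le C\sigma k_{\min}^4$.

*Step 3: Telescoping.* We follow $\Phi(A_n,F_n)$ from review $1$ to review $\omega$. All capacities involved are nonnegative, by (3.3) and (6.5). The Lipschitz property of $\Phi$ gives $\Phi(B,N)\le\Delta+Ct_1+\Phi(A_1,F_1)$.

After a regular review, the decrease in $\Phi$ equals the reward collected, by Lemma 6.1. After an irregular review, which must precede $n^*$, the decrease is at most $C\ell_n$. A change of reserve at $n^*$ costs at most $CL/(\alpha\varepsilon)$ in addition. Finally, $\Phi(A_\omega,F_\omega)\le s_\omega$. Hence
$$
\Phi(B,N)-\sum_{t\le t_\omega}r_{J_tU_t}\le\Delta+Ct_1+C\sum_{n<n^*}\ell_n\mathbf 1\{n\text{ is not regular}\}+\frac{CL}{\alpha\varepsilon}\mathbf 1\{u^*\ne u^\circ\}+s_\omega .
$$
The right side is nonnegative, so its expectation bounds the regret. The sum has expectation at most $C\sigma$, by (3.2) and (6.4). Since $A_\omega\ge0$, truncation changes no action up to period $t_\omega$. ∎

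### 6.4 Proofs of the upper bounds

Admissibility in both theorems follows from Proposition 5.2.

*Proof of Theorem 3.1.* With $\alpha=1/16$ and $\varepsilon\le1$, we have $\sigma k_{\min}^4\le C/\varepsilon$. If (3.1) fails, the regret is at most $T\le CL/\varepsilon$. Otherwise, $u^*=u^\circ$, and Lemma 4.1 gives $\Delta\le CL/\varepsilon$. Proposition 6.3 completes the proof. ∎

*Proof of Theorem 3.2(1).* Here implicit constants may depend on $\varepsilon$. We have $\alpha\to0$, $L\ge\alpha^{-20}$, and $L/T\le\alpha^{20}$. Hence $\sigma k_{\min}^4=O(\alpha^{-16})=o(L)$. Eventually (3.1), the restrictions on $\alpha$, and $k_{\min}\ge k_{\rm reg}$ all hold.

Let $\mathcal E$ be the event that every review before $n^*$ is regular. By (6.4), $\mathbb P(\mathcal E^c)=o(\alpha)$. Since $\Delta=O(L/\alpha)$, the event $\mathcal E^c$ contributes $o(L)$ to the bound in Proposition 6.3.

On $\mathcal E$, we have $\|\hat b_1-b\|=O((L/\alpha+t_1)/T)=O(\alpha^{19})$. Lemma 4.1 gives the same bound on $\|x_1-x_0\|$. By Lemma 6.2, every rule computed before $n^*$ is within $O(\alpha^{3/2})$ of $q(x_0)$. Lemma 2.1(2) then gives $u^*=u^\circ$.

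Also on $\mathcal E$, the vectors $\hat p_1$ and $N/T$ tend uniformly to $p$, and $Lu^\circ/T$ tends uniformly to zero. By Lemma 4.3, eventually $\hat\lambda=\lambda$ and $\Delta=L\lambda^\top u^\circ$.

To bound $\lambda^\top u^\circ$, fix a feasible pair $(x,u)$ in (2.3) and $\eta>0$. By Lemma 2.1(3), $(1+\eta)u$ $\gamma$-covers $q(x)$ for some $\gamma<\varepsilon$. By Lemma 4.1, some $x'\in\mathcal O(b,\hat p_1)$ is within $o(1)$ of $x$, uniformly on $\mathcal E$. Lemma 2.1(2) shows that $(x',(1+\eta)u)$ is eventually feasible in the problem that defines $(x_0,u^\circ)$. Thus $\lambda^\top u^\circ\le(1+\eta)\lambda^\top u$, and
$$
\limsup\operatorname{Reg}_T/L\le(1+\eta)\lambda^\top u .
$$
Taking the infimum over $(x,u)$ and $\eta$ proves the claim. ∎

## 7 Lower bound

Fix $\varepsilon$ and a sequence of admissible mechanisms as in Theorem 3.2(2). Let $z_{ja}$ be the number of type $j$ requests that receive action $a$. As in packing lower bounds for privacy (Hardt and Talwar, 2010), we use a chain of neighboring inputs. We follow an exponential moment along the chain, which accounts for the random actions of the modified requests.

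### 7.1 Unused capacity

**Lemma 7.1.** Fix a type $j$, a vector $\theta\ge0$, and $\eta\in(0,1)$. Put $D(z)=\sum_az_{ja}e^{-\theta^\top w_{ja}}$. Then
$$
\mathbb P\Big(Wz\le B,\quad D(z)\le e^{-\varepsilon-2\eta}N_j,\quad\theta^\top(B-Wz)\le(1-\eta)L\Big)\to0 .
$$

*Proof.* With probability tending to one, every type count is at least $p_{\min}T/2$. Condition on such a vector $N$. If $j$ is idle, the event is empty, so assume that it is not.

Let $N^{(k)}$ be obtained from $N$ by changing $k$ idle requests to type $j$. Choose $c_2>0$, depending on $p$, $\varepsilon$, and $\eta$, so small that $\bar k=\lfloor c_2T\rfloor$ is at most the idle count and
$$
e^{-\varepsilon-2\eta}+\bar k/N_j\le e^{-\varepsilon-\eta}. \tag{7.1}
$$
For $0\le k\le\bar k$, define the $[0,1]$-valued function
$$
\phi_k(z)=\mathbf 1\{Wz\le B\}\ \mathbf 1\{D(z)\le e^{-\varepsilon-2\eta}N_j+k\}\ e^{-\theta^\top(B-Wz)} .
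$$
Let $M_k$ be the expectation of $\phi_k(z)$ when the input is a uniformly random sequence with counts $N^{(k)}$.

For $k<\bar k$, draw a uniform sequence $J'$ with counts $N^{(k+1)}$, and choose one of its type $j$ positions $t$ uniformly. Making that position idle gives a uniform sequence $J$ with counts $N^{(k)}$. We apply joint privacy to $\phi_k$ evaluated on the type–action counts outside position $t$. The privacy inequality extends to $[0,1]$-valued functions by integration over level sets.

Under $J$, deleting position $t$ does not change $\phi_k$. Under $J'$, the action at $t$ equals $a$ with conditional probability $z_{ja}/(N_j+k+1)$ given $z$. Writing $\mathbf e_{ja}$ for a coordinate vector, we obtain
$$
M_k\le e^\varepsilon\,\mathbb E_{J'}\Big[\sum_a\frac{z_{ja}}{N_j+k+1}\,\phi_k(z-\mathbf e_{ja})\Big]+\delta .
$$

If $Wz\le B$, then $\phi_k(z-\mathbf e_{ja})\le e^{-\theta^\top w_{ja}}\phi_{k+1}(z)$, because $D(z)\le D(z-\mathbf e_{ja})+1$. The inner sum is then at most $\phi_{k+1}(z)D(z)/N_j$, which is at most $e^{-\varepsilon-\eta}\phi_{k+1}(z)$ by (7.1). Infeasibility has probability at most $\beta$, and the inner sum never exceeds one. Therefore
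$$
M_k\le e^{-\eta}M_{k+1}+e^\varepsilon\beta+\delta .
$$
Iterating and using $M_{\bar k}\le1$ gives
$$
M_0\le e^{-\eta\bar k}+\frac{e^\varepsilon\beta+\delta}{1-e^{-\eta}}=O(e^{-L}),
$$
uniformly over the vectors $N$ considered, since $L=o(T)$.

Given $N$, the arrivals are in uniformly random order. On the event in the lemma, $\phi_0(z)\ge e^{-(1-\eta)L}$. Markov's inequality bounds its conditional probability by $O(e^{-\eta L})$. ∎

### 7.2 Proof of Theorem 3.2(2)

We may pass to a subsequence on which $\operatorname{Reg}_T/L$ converges to its lower limit, and assume that this limit is finite. Put $x_T=z/T$ and $S_T=[B-Wz]_+/L$. The pair takes values in the compact space $[0,1]^K\times[0,\infty]^d$. Along a further subsequence, it converges in distribution to a pair $(x,S)$. We use the convention $0\cdot\infty=0$.

Since $\beta\to0$ and $N/T\to p$, the limit $x$ is almost surely feasible for the LP at $(b,p)$. Since the regret is $o(T)$, we have $x\in\mathcal O(b,p)$ almost surely.

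For fixed $j$, $\theta$, and $\eta$, the conditions
$$
\sum_ax_{ja}e^{-\theta^\top w_{ja}}<e^{-\varepsilon-2\eta}\sum_ax_{ja},\qquad\theta^\top S<1-\eta
$$
define an open set. By Lemma 7.1, $\beta\to0$, and the portmanteau theorem, the limit lies in this set with probability zero. Take the union over all $j$ and all rational $\theta$ and $\eta$. Almost surely,
$$
\sum_aq(x)_{ja}e^{-\theta^\top w_{ja}}\ge e^{-\varepsilon}\quad\text{for all }j\text{ and all rational }\theta\ge0\text{ with }\theta^\top S<1. \tag{7.2}
$$

We claim that (7.2) implies $\lambda^\top S\ge\Gamma_\varepsilon$. Let $I=\{i:S_i<\infty\}$. If $\lambda_i>0$ for some $i\notin I$, the claim is immediate. Otherwise, fix $\eta>0$ and put $v_i=S_i+\eta$ for $i\in I$. By continuity in $\theta$, (7.2) gives the hypothesis of Lemma 2.1(3). The resulting vector $u$ is feasible in (2.3), so
$$
\Gamma_\varepsilon\le(1+\eta)\sum_{i\in I}\lambda_i(S_i+\eta).
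$$
Letting $\eta\to0$ proves the claim.

With probability tending to one, the allocation is feasible and, by Lemma 4.3, $\lambda$ minimizes (2.1) at $(B,N)$. On this event,
$$
\Phi(B,N)-r^\top z\ge\lambda^\top(B-Wz)=L\,\lambda^\top S_T .
$$
The function $s\mapsto\min\{\lambda^\top s,\Gamma_\varepsilon\}$ is bounded and continuous on $[0,\infty]^d$. Hence
$$
\frac{\operatorname{Reg}_T}{L}\ge\mathbb E\min\{\lambda^\top S_T,\Gamma_\varepsilon\}-o(1)\longrightarrow\Gamma_\varepsilon .\qquad∎
$$

## 8 Concluding remarks

Joint differential privacy preserves constant regret in online allocation with finitely many types, for any fixed positive value of $\beta+\delta$. Under Assumptions 1 and 2, the optimal regret equals, to leading order, the value of a reserve that every admissible mechanism must leave unused. Deciding online and learning the distribution affect only lower-order terms.

Several questions remain. When the resource prices are not unique, Theorem 3.1 still applies, but we do not determine the leading constant. When $\Gamma_\varepsilon=0$, we prove regret $o(L)$ and do not know its exact order. The lower-order terms in our bounds are large and have not been optimized. It would also be interesting to find the counterpart of $\Gamma_\varepsilon$ for continuously distributed rewards, where the regret can grow with $T$ even without privacy.

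## Appendix A Proofs for Section 2

### A.1 Proof of Lemma 2.1

For part 1, $\theta^\top\mathbf 1\le\gamma$ implies $\theta^\top w_{ja}\le\gamma$.

For part 2, replacing $q$ by $q'$ changes the sum in (2.2) by at most
$$
K\|q-q'\|\le e^{-\varepsilon}(\gamma'-\gamma)\le e^{-\gamma}-e^{-\gamma'}.
$$

For part 3, put $\psi_j(\theta)=-\log\sum_aq_{ja}e^{-\theta^\top w_{ja}}$. Let $\gamma_1$ be the maximum of $\psi_j(\theta)$ over all $j$ and the compact set of $\theta\ge0$ supported on $I$ with $(1+\eta)\theta_I^\top v\le1$. If $\gamma_1>0$, then at a maximizer some action of positive probability has $\theta^\top w_{ja}>0$. It follows that $\gamma_1<\psi_j((1+\eta)\theta)\le\varepsilon$. Thus $\gamma_1<\varepsilon$ in every case.

Set $u_I=(1+\eta)v$ and $u_i=2/(\varepsilon-\gamma_1)$ for $i\notin I$. If $\theta^\top u\le1$, the coordinates outside $I$ contribute at most $(\varepsilon-\gamma_1)/2$ to each $\theta^\top w_{ja}$. Hence $u$ $\gamma$-covers $q$ with $\gamma=(\varepsilon+\gamma_1)/2$. ∎

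### A.2 Proof of Proposition 2.2

For $x\in\mathcal O(b,p)$, we have $\bar w(x)\ge Wx$, and complementary slackness gives $\lambda^\top Wx=\lambda^\top b$. Hence $G\ge\lambda^\top b$.

By Jensen's inequality, $(\bar w(x)+\eta\mathbf 1)/\varepsilon$ $\varepsilon$-covers $q(x)$ for every $\eta>0$. This proves $\Gamma_\varepsilon\le G/\varepsilon$.

Conversely, suppose that $u$ $\varepsilon$-covers $q(x)$. Take $\theta=\mathbf e_i/u_i$ in (2.2), and use $e^{-w/u_i}\le1-w(1-e^{-1/u_i})$ for $w\in[0,1]$. This gives
$$
\bar w_i(x)\,\big(1-e^{-1/u_i}\big)\le1-e^{-\varepsilon}. \tag{A.1}
$$
Since $1-e^{-1/u_i}\ge1/(1+u_i)$ and $1-e^{-\varepsilon}\le\varepsilon$, we obtain $u_i\ge\bar w_i(x)/\varepsilon-1$. This proves the lower bound on $\Gamma_\varepsilon$.

When $d=1$ and the consumptions are $0$ or $1$, (A.1) is equivalent to (2.2) with $\gamma=\varepsilon$. Solving it for $u$ and minimizing over $x$ gives the stated formula. ∎
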